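\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Son}{\mathcal{S}_{\mathrm{on}}}
\allowdisplaybreaks

\title{How Large Can the Bias Be?\\ A Sharp Sparsity Threshold for Gradient Descent on ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initializing every bias of a one-hidden-layer ReLU network at a large value $B$ makes its activation sparse. Yang, Jiang, Zhang, Liang and Wang proved that gradient descent fits $n$ samples with such a network at a linear rate if $B^2\le \frac12\log m$ and the width $m$ is $\widetilde\Omega(\lambda_0^{-4}n^4e^{B^2})$, where $\lambda_0$ is a normalized kernel eigenvalue. We find the largest bias for which such a guarantee can hold. For inputs at pairwise angles at least $\alpha$, labels in $[-1,1]$ and $B\gtrsim\sqrt{\log n}/\alpha$, width $O(\alpha^{-4}e^{B^2})$ suffices, with no factor depending on $n$, and the loss falls by a constant factor in every step. As $B$ grows, the required width is $(2\pi+o(1))\cot^4(\alpha/2)\,e^{B^2}$, and we prove that the constant $2\pi$ cannot be lowered. The admissible range thus becomes $B^2\le\log m-O(1)$, and the number of active neurons per input drops from $O(m^{3/4})$ to $O(\sqrt{m/\log m})$. The proof works outside the kernel regime. For $B^2\ge\log m+O(1)$ we give a class of datasets on which the network collapses to affine regression and never fits the labels. A complementary theorem improves the width and the learning rate of Yang et al.\ for every $B\ge0$.
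\end{abstract}

\section{Introduction}
A ReLU neuron that is inactive on an input contributes neither to the prediction nor to the gradient at that input. If few neurons are active, a suitable data structure can therefore carry out a training step in time sublinear in the width $m$. Song, Yang and Zhang \cite{syz} obtained such sparsity by giving all neurons a common threshold $B$, which leaves about $me^{-B^2/2}$ of them active on each input. The saving grows with $B$, so one would like to know how large $B$ can be before training breaks down.

To our knowledge, the best guarantee is the convergence theorem of Yang, Jiang, Zhang, Liang and Wang \cite[Theorem 3.1]{yang}. Write $\lambda=\lambda_0e^{-B^2/2}$ for the least eigenvalue of the limiting neural tangent kernel (NTK). They show that the loss satisfies $L(t)\le(1-\eta\lambda/4)^tL(0)$ with high probability, provided that
\begin{equation}\label{eq:old}
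B^2\le\tfrac12\log m,\qquad m\ge\widetilde\Omega(\lambda_0^{-4}n^4e^{B^2}),\qquad \eta\le O(\lambda e^{B^2}/n^2).
\end{equation}
This leaves two questions. The first is \textbf{where the true limit on the bias lies}: the theorem stops at $B^2=\frac12\log m$, whereas active neurons exist up to $B^2\approx2\log m$. The second is \textbf{whether sparsity can help optimization}: under \eqref{eq:old} a sparse network pays the same factors $n^4$ in width and $n^2$ in iterations as a dense one. We answer both questions. Let $\alpha$ be a lower bound on the angles between inputs, put $\tau=\tan^2(\alpha/2)$, and normalize the labels so that $\norm{y}_\infty=1$.

\begin{enumerate}
\item \textbf{Convergence up to the critical bias.} Once $\tau B^2$ is large compared with $\log n$, Theorem~\ref{thm:main} gives linear convergence for
\[
m\ge(1+\eps)\,2\pi\tau^{-2}e^{B^2}.
\]
The factor $\lambda_0^{-4}n^4$ is gone, and the loss shrinks by a factor $2/3$ per step. For fixed data this allows $B^2$ up to $B_*^2-o(1)$, where
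\begin{equation}\label{eq:crit}
B_*^2:=\log m-\log(2\pi\tau^{-2}).
\end{equation}

\item \textbf{Failure beyond the critical bias.} Theorem~\ref{thm:sharp} shows that for every $\eps>0$ there are data on which the rate of \cite{yang} fails at $B^2=B_*^2+\eps$, whatever the learning rate. Theorem~\ref{thm:collapse} gives a class of datasets on which, for $B^2\ge\log m+O(1)$, gradient descent converges to the best affine fit.

\item \textbf{Convergence for every bias.} Theorem~\ref{thm:all} also covers the biases too small for Theorem~\ref{thm:main}. Assuming only $\lambda>0$, it removes the first condition in \eqref{eq:old} and allows any learning rate up to the inverse of the largest kernel eigenvalue. It replaces $n^4$ by $nM$, where $M\le n$ measures how many inputs share a neuron.
\end{enumerate}
Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
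\hline
 & Sufficient width & Steps to halve the loss & Bias\\ \hline
\cite{du} & $\widetilde O(\lambda_0^{-4}n^6)$ & $O(n^2/\lambda_0^2)$ & none\\ \hline
\cite{sy} & $\widetilde O(\lambda_0^{-4}n^4)$ & $O(n^2/\lambda_0^2)$ & none\\ \hline
\cite{yang} & $\widetilde O(\lambda_0^{-4}n^4e^{B^2})+e^{2B^2}$ & $O(n^2/\lambda_0^2)$ & $B\ge0$\\ \hline
Theorem~\ref{thm:all} & $\widetilde O(\lambda_0^{-4}nMe^{B^2})$ & $O(n/\lambda_0)$ & $B\ge0$\\ \hline
Theorem~\ref{thm:main} & $(1+\eps)2\pi\tau^{-2}e^{B^2}$ & $2$ & $\tau B^2\gtrsim_\eps\log n$\\ \hline
\end{tabular}
\caption{Convergence guarantees under the $1/\sqrt m$ normalization, at constant failure probability. The term $e^{2B^2}$ is the first condition in \eqref{eq:old}.}
\label{tab}
\end{table}

\textbf{Scope of the results.} The constant $2\pi$ is sharp in the worst case, and a particular dataset may tolerate a larger bias. The lower bound on $B$ in Theorem~\ref{thm:main} forces $m\ge n^{\Omega(1/\tau)}$, so for closely spaced inputs and moderate widths Theorem~\ref{thm:all} is the relevant result. We do not claim that its dependence on $n$ is optimal.

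\subsection{Related Works}
The closest works are \cite{syz}, where the bias is frozen, and \cite{yang}, whose model we use. More recently, Chaudhari and Moura \cite{cm} studied activation flips when only the biases are trained. All three analyses rest on showing that a small fraction of the relevant neurons change state. This is false near the critical bias.

\textbf{Width and the neural tangent kernel.} The kernel approach goes back to \cite{jacot,du} and was sharpened in \cite{sy,os}. In Theorem~\ref{thm:all} we use the descent and path-length argument of Oymak and Soltanolkotabi \cite{os}. Munteanu et al.\ \cite{mosw} reach width $\widetilde O(n^2/\lambda^2)$ for a different model, which has no bias, a paired initialization and no $1/\sqrt m$ factor. Smaller widths are known for random data \cite{raz}. For orthogonal or nearly orthogonal inputs the dynamics decouple across samples, as exploited in \cite{bpf,dana}. Our proof of Theorem~\ref{thm:main} is also a decoupling argument, but the decoupling comes from the bias, and the inputs may be strongly correlated.

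\textbf{Training outside the kernel regime.} The output scale determines whether training is lazy \cite{chizat}. Under a small initialization, neurons align before the output grows \cite{mbg}, and Boursier and Flammarion \cite{bf} showed that this can trap a network at a linear least-squares fit. See \cite{hs} for a related failure. Theorem~\ref{thm:collapse} uses the mechanism of \cite{bf}. What it adds is that a large bias triggers this mechanism under the standard NTK initialization, together with the value of $B$ at which this happens.

\section{Preliminaries}
\textbf{Notations.} Let $[n]=\{1,\dots,n\}$. An unmarked norm is the Euclidean or the spectral norm, and $\I(\cdot)$ is an indicator. The letter $C$ denotes a sufficiently large absolute constant. With $\varphi$ the standard Gaussian density, we put
\[
p:=e^{-B^2/2},\qquad q:=\int_B^\infty\varphi(u)\,du .
\]
The standard probabilistic facts we need are collected in Appendix~\ref{app:prob}.

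\subsection{Problem Formulation}
The data are $n\ge2$ distinct unit vectors $x_i\in\R^d$ with labels $y_i\in\R$.\footnote{The formulation in \cite{yang} reads $\norm{x_i}\le1$, but the proofs there take $w^\top x_i$ to be standard Gaussian, which is the unit-norm case.} Put $G_{ij}=\ip{x_i,x_j}$. Let $\alpha\in(0,\pi/2]$ be a lower bound on the angles between distinct inputs and let $\tau=\tan^2(\alpha/2)\le1$. Then
\begin{equation}\label{eq:sep}
1-G_{ij}\ge\tau(1+G_{ij})\quad\text{and}\quad 1-G_{ij}\ge\tau\qquad(i\ne j).
\end{equation}
With $\sigma(z)=z_+=\max\{z,0\}$, the network and the loss are
\[
f(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(\ip{w_r,x}-b_r),\qquad L(\theta)=\frac12\sum_{i=1}^n(f(x_i;\theta)-y_i)^2 .
\]
We draw $w_r(0)\sim\mathcal N(0,I)$ and uniform signs $a_r$ independently, and set $b_r(0)=B\ge0$. The signs stay fixed and $\theta_r=(w_r,b_r)$ is trained.

Write $\tilde x_i=(x_i,-1)$ and $z_{ri}=\ip{\theta_r,\tilde x_i}$. Let $f(t)\in\R^n$ be the vector of predictions at step $t$ and let $e(t)=f(t)-y$. Gradient descent is the iteration $\theta(t+1)=\theta(t)-\eta Z(\theta(t))e(t)$, where $Z(\theta)\in\R^{m(d+1)\times n}$ has $(r,i)$ block $a_r\I(z_{ri}\ge0)\tilde x_i/\sqrt m$. In terms of preactivations,
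\begin{equation}\label{eq:z}
z_{ri}(t+1)=z_{ri}(t)-\frac{\eta a_r}{\sqrt m}\sum_{j=1}^n(1+G_{ij})\,e_j(t)\,\I(z_{rj}(t)\ge0).
\end{equation}
Neuron $r$ is \emph{active} on $x_i$ if $z_{ri}\ge0$, and $\Son(i,t)$ is the set of such neurons at step $t$. A neuron is \emph{live} if it is active on some input at initialization. By \eqref{eq:z}, a neuron that is inactive on all inputs at some step stays so forever.

The bias-generalized NTK of \cite{yang} is $H^\infty=\E[Z(\theta(0))^\top Z(\theta(0))]$, that is,
\[
H^\infty_{ij}=(1+G_{ij})\,\PP[w^\top x_i\ge B,\ w^\top x_j\ge B].
\]
Let $\lambda$ and $\Lambda$ be its smallest and largest eigenvalues, and define $\lambda_0:=\lambda/p$. We do not assume that $\lambda_0$ is independent of $B$. The diagonal entries equal $2q$, so
\begin{equation}\label{eq:basic}
\lambda\le2q,\qquad\lambda_0\le\min\{1,1/B\},\qquad\Lambda\le2nq\le np .
\end{equation}

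\section{Main Theory}
\subsection{Convergence and Sparsity up to the Critical Bias}
\begin{theorem}[Convergence with large bias]\label{thm:main}
Let $\eps\in(0,1]$ and $\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:onset}
\min\{\tau B^2,\ mq\}\ge C\eps^{-2}\log\frac n{\eps\delta}
\end{equation}
and
\begin{equation}\label{eq:width}
m\ge(1+\eps)\,2\pi\,\norm{y}_\infty^2\,\tau^{-2}e^{B^2}.
\end{equation}
Then with probability at least $1-\delta$, for all $0<\eta\le1/(3q)$, $t\ge0$ and $i\in[n]$,
\[
L(t)\le(1-\eta q)^tL(0)\le(1-\eta\lambda/2)^tL(0),\qquad|\Son(i,t)|\le2mq .
\]
\end{theorem}

If $m\ge2\pi e^{B^2}$ and $B\ge1$, then $mq\ge\sqrt{\pi/2}\,e^{B^2/2}/B\ge B^2$. So when $\norm y_\infty=1$, condition \eqref{eq:onset} restricts only $\tau B^2$.

\begin{remark}
By \eqref{eq:basic}, the conditions \eqref{eq:old} require a width of order at least $n^4B^4e^{B^2}+e^{2B^2}$, and their iteration bound is of order at least $n^2B^2$. Theorem~\ref{thm:main} requires width $O(\tau^{-2}e^{B^2})$, and with $\eta=1/(3q)$ it gives $L(t)\le(2/3)^tL(0)$. For fixed data and the largest $B$ allowed by \eqref{eq:width}, each input activates $O(\sqrt{m/\log m})$ neurons throughout training.
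\end{remark}

The limit $B^2\approx\log m$ is caused by the factor $1/\sqrt m$. Normalizing by the expected number of active neurons removes it.

\begin{corollary}[Logarithmically many active neurons]\label{cor}
Replace the factor $1/\sqrt m$ in the network by $1/\sqrt{mq}$. Suppose that $\norm y_\infty\le1$, $\min\{\tau B^2,mq\}\ge C\log(n/\delta)$ and $mq\ge2/(\tau B)^2$. Then with probability at least $1-\delta$, gradient descent with learning rate $1/3$ satisfies $L(t)\le(2/3)^tL(0)$ and $|\Son(i,t)|\le2mq$ for all $t$ and $i$.
\end{corollary}
\begin{proof}
The iterates are those of the original network with labels $\sqrt q\,y$ and learning rate $1/(3q)$. Since $2\pi q^2e^{B^2}\le B^{-2}$, condition \eqref{eq:width} holds for these labels with $\eps=1$.
\end{proof}

For fixed data this allows $B^2=(2-o(1))\log m$, with $O(\log(n/\delta))$ active neurons per input.

\subsubsection{Proof Outline of Theorem~\ref{thm:main}}
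A kernel argument keeps preactivations within about $1/B$ of their initial values. Near the critical bias they move by order $\tau B$, and about half of the active neurons can switch off for good. We therefore track which input each neuron serves, and let the kernel change.

A neuron that is active on $x_i$ at initialization typically has $z_{ri}\approx0$ and $z_{rj}\approx-B(1-G_{ij})$ for $j\ne i$. While it sees only $x_i$, it moves along $\tilde x_i$. A displacement $c\,\tilde x_i$ raises $z_{rj}$ by $c(1+G_{ij})$, so by \eqref{eq:sep} the neuron meets no other input while $c<\tau B$. About $mq/2$ neurons active on $x_i$ have the sign needed to fit $y_i$, and together they contribute $c\,q\sqrt m$. They can therefore fit any label of size up to
\[
Q:=\tau Bq\sqrt m\approx\tau\sqrt{m/(2\pi)}\;e^{-B^2/2}.
\]
This explains \eqref{eq:width}.

\subsubsection{Key Results in the Proof of Theorem~\ref{thm:main}}
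Put $\zeta=\eps/40$ and $\nu=\zeta/(4\tau B^2)$.

\begin{definition}[Private and exceptional neurons]
Neuron $r$ is \emph{private to $i$} if $z_{ri}(0)\ge0$ and $z_{rj}(0)<-(1-\zeta)B(1-G_{ij})$ for all $j\ne i$. A live neuron that is private to no input is \emph{exceptional}. For $s\in\{\pm1\}$, the \emph{core} $\mathcal C_{i,s}$ consists of the neurons private to $i$ with $a_r=s$ and $z_{ri}(0)\ge\zeta/B$.
\end{definition}

\begin{lemma}[Structure at initialization]\label{lem:init}
Under \eqref{eq:onset}, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] at most $\nu mq/(2n)$ neurons are exceptional;
\item[(b)] $|\Son(i,0)|\le\frac32mq$ and $|\mathcal C_{i,s}|\ge(1-4\zeta)mq/2$ for all $i$ and $s$;
\item[(c)] $\norm{f(0)}_\infty\le\zeta Q$.
\end{enumerate}
\end{lemma}

We do not control the activation patterns of the exceptional neurons. They can make a residual change sign, which could switch off the private neurons of both signs. To rule this out, we show that one of the two cores of each input retreats by at most $\zeta/B$ in total, although it may advance by order $\tau B$. The proofs are in Appendix~\ref{app:main}.

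\subsection{Failure beyond the Critical Bias}
\subsubsection{Results}
Here the data are fixed, $B\to\infty$, and $m=m(B)$ satisfies $mq\to\infty$. The last condition only excludes a degenerate case: if $mq$ stays bounded, then with probability bounded away from zero no neuron is live.

\begin{theorem}[The constant $2\pi$ is optimal]\label{thm:sharp}
Let $\eps\in(0,1)$ and $K\ge1$. Take two inputs at an angle $\alpha$ with $\tau\le\eps/(256K^{3/2})$, and the labels $y=(1,\eps/8)$. If
\[
m\le(1-\eps)\,2\pi\tau^{-2}e^{B^2},
\]
then with probability tending to one there is no $\eta\in(0,K/\lambda]$ such that $L(t)\le K(1-\eta\lambda/K)^tL(0)$ for all $t$.
\end{theorem}

The case $K=4$ rules out the conclusion of \cite[Theorem 3.1]{yang}. With a smaller constant in front of $e^{B^2}$, convergence to zero loss can fail altogether. Let $\widetilde G=G+\mathbf 1\mathbf 1^\top$ and let $P$ be the orthogonal projection onto its range, so that $Py$ is the affine least-squares fit of the labels. Gradient flow for affine regression, started at zero, has predictions
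\[
u(s)=(I-e^{-s\widetilde G})y,\qquad u(\infty)=Py .
\]

\begin{theorem}[Collapse to affine regression]\label{thm:collapse}
Suppose that $0<y_i\le1$ for all $i$, that no two inputs are antipodal, and that $u(s)$ has positive entries for all $s\in(0,\infty]$. There is $c>0$, depending only on the data, such that if $m\le c\,e^{B^2}$, then with probability tending to one,
\[
\lim_{t\to\infty}f(t)=Py\qquad\text{for every }0<\eta\le c/q .
\]
\end{theorem}

The learning rates in \eqref{eq:old} satisfy $\eta q=O(B^{-2})$, so they are covered.

\begin{remark}
The condition on $u$ holds whenever $\sum_ix_i=0$ and $\norm{y-\bar y\mathbf 1}<\bar y$, where $\bar y$ is the mean label. Indeed, then $u(s)=(1-e^{-ns})\bar y\mathbf 1+(I-e^{-sG})(y-\bar y\mathbf 1)$, and $\norm G\le n$. An example is the regular pentagon with labels $(1,\frac12,\frac12,\frac12,\frac12)$, for which $Py\ne y$. On this dataset, the transition from linear convergence to a positive limiting loss takes place in a window $B^2=\log m\pm O(1)$.
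\end{remark}

\subsubsection{Key Ideas in the Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:collapse}}
When all labels are positive and $m=O(e^{B^2})$, nearly all neurons with $a_r=-1$ switch off at the start of training. In Theorem~\ref{thm:sharp}, the remaining neurons must create the gap $y_1-y_2$. A neuron's share of this gap is limited by $z_{r1}-z_{r2}$, which hardly moves if the loss decays quickly. The initial values of these differences allow a gap of only $Q+o(1)$. In Theorem~\ref{thm:collapse}, the live neurons with $a_r=1$ become active on every input, and from then on they move in parallel. The proofs are in Appendix~\ref{app:fail}.

\subsection{Convergence for Every Bias}
\subsubsection{Results}
For smaller $B$ a neuron serves several inputs, and the required width depends on how many.

\begin{definition}[Load]
The \emph{load} $M$ is the least positive integer such that, for $w\sim\mathcal N(0,I)$,
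\[
\PP\big[\,|\{i:w^\top x_i\ge B-\lambda_0/6\}|>M\,\big]\le10^{-5}\lambda/n .
\]
\end{definition}

\begin{theorem}[Convergence for every bias]\label{thm:all}
Let $B\ge0$, $\lambda>0$ and $\delta\in(0,1)$. If
\[
m\ge C(1+\norm y_\infty^2)\,\lambda_0^{-4}\,nM\,e^{B^2}\log^4(2n)\log(2/\delta),
\]
then with probability at least $1-\delta$, for all $0<\eta\le1/\Lambda$, $t\ge0$ and $i\in[n]$,
\[
L(t)\le(1-0.4\,\eta\lambda)^tL(0),\qquad|\Son(i,t)|\le2me^{-B^2/2}.
\]
\end{theorem}

Since $M\le n$ and $1/\Lambda\ge e^{B^2/2}/n$, this relaxes all three conditions in \eqref{eq:old}. The load can be much smaller than $n$. For orthonormal inputs the count in its definition is binomial, so $M=O(ne^{-B^2/2}+\log(n/\lambda))$.

\begin{remark}
For distinct inputs $\lambda$ is always positive. Indeed, a null vector $v$ of $H^\infty$ makes $\sum_iv_i\tilde x_i\I(w^\top x_i\ge B)$ vanish for almost all $w$. Its jump across $\{w^\top x_i=B\}$ involves at most two of the pairwise independent vectors $\tilde x_j$, so $v_i=0$. Also, $\lambda$ is continuous in $B$. Hence, for fixed data with $\norm y_\infty=1$, fixed $\eps$ and large $m$, Theorems~\ref{thm:main} and~\ref{thm:all} together cover the whole range $0\le B^2\le B_*^2-\eps$.
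\end{remark}

\subsubsection{Key Ideas in the Proof of Theorem~\ref{thm:all}}
A preactivation that moves by at most $\rho$ can flip only if it starts in $[-\rho,\rho]$. We split the indicator of this interval into a part of height $\widetilde O(\rho/\lambda_0)$ and a part with $O(\log n)$ vanishing moments, a device familiar from wavelet analysis. The first part is controlled by the total squared movement of the neurons. The second is almost uncorrelated across inputs, so it costs no factor of $n$ in spectral norm. The proof is in Appendix~\ref{app:all}.

\appendix

\section{Convergence up to the Critical Bias}\label{app:main}
Write $A=\tau B^2$. For $C$ large, \eqref{eq:onset} gives $B^{-2}\le A^{-1}\le\zeta\le1/40$ and $\nu\le\zeta$.

\subsection{The network at initialization}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
All preactivations in this proof are taken at time $0$. Put $\ell=\zeta\tau B/2$, so that $B\ell=\zeta A/2$.

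(a) If $r$ is exceptional, there are $i\ne j$ with $z_{ri}\ge0$ and $z_{rj}\ge-(1-\zeta)B(1-G_{ij})$. For a fixed pair $i\ne j$, write
\[
z_{rj}=-B(1-G_{ij})+G_{ij}z_{ri}+\sqrt{1-G_{ij}^2}\;g,
\]
where $g$ is standard Gaussian and independent of $z_{ri}$. One of the last two terms must be at least $\zeta B(1-G_{ij})/2$. By \eqref{eq:sep}, this forces $z_{ri}\ge\ell$ or $g\ge\zeta B\sqrt\tau/2$. By Lemma~\ref{lem:gauss}, the event for this pair has probability at most
\[
qe^{-\zeta A/2}+qe^{-\zeta^2A/8}\le2qe^{-\zeta^2A/8}.
\]
Sum over $r,i,j$ and apply Markov's inequality. Then (a) fails with probability at most
\[
16An^3\zeta^{-1}e^{-\zeta^2A/8}\le256\,n^3\zeta^{-3}e^{-\zeta^2A/16}\le\delta/3 .
\]

(b) Since $\varphi(B)/B\le2q$, we have $\PP[z_{ri}\ge\zeta/B]\ge q-\zeta\varphi(B)/B\ge(1-2\zeta)q$. By the Chernoff bound, outside an event of probability $ne^{-mq/12}+2ne^{-\zeta^2mq/5}\le\delta/3$, for all $i$ and $s$,
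\[
|\Son(i,0)|\le\tfrac32mq,\qquad|\{r:a_r=s,\ z_{ri}\ge\zeta/B\}|\ge(1-3\zeta)mq/2 .
\]
A neuron in the second set is either in $\mathcal C_{i,s}$ or exceptional. By (a), at most $\zeta mq/2$ neurons are exceptional.

(c) We have $\E(z_{ri}-\ell)_+\le qe^{-B\ell}/B$. So $\sum_{r,i}(z_{ri}-\ell)_+\le mq\ell/2$ outside an event of probability $2ne^{-B\ell}/(B\ell)\le\delta/3$. Using $\sigma(z)\le\ell\,\I(z\ge0)+(z-\ell)_+$ and (b), we get $|f_i(0)|\le2\ell q\sqrt m=\zeta Q$.
\end{proof}

\subsection{Gradient descent convergence analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:init}. By \eqref{eq:width}, Lemma~\ref{lem:gauss} and the inequality $(1+\eps)^{-1/2}\le1-\eps/4$,
\[
\norm y_\infty\le\frac{\tau\sqrt m\,\varphi(B)}{\sqrt{1+\eps}}\le(1+B^{-2})(1-10\zeta)Q\le(1-9\zeta)Q .
\]
Hence $\norm{e(0)}_\infty\le(1-8\zeta)Q$. Choose signs $s_i$ with $s_ie_i(0)\le0$. We prove by induction on $t$ that, for every $i$,
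\begin{equation}\label{eq:rec}
e_i(t+1)=(1-\eta h_i(t))e_i(t)+\xi_i(t),\qquad(1-4\zeta)q\le h_i(t)\le3q,\qquad|\xi_i(t)|\le\frac{\eta\nu q}{n}\norm{e(t)}_1 .
\end{equation}
Note that $1-\eta h_i(t)\ge0$. So \eqref{eq:rec} implies
\begin{equation}\label{eq:contract}
\norm{e(t+1)}\le\big(1-(1-5\zeta)\eta q\big)\norm{e(t)}\quad\text{in both the $\ell_2$ and the $\ell_\infty$ norm.}
\end{equation}
Fix $t\ge0$ and assume \eqref{eq:rec} at all earlier times.

\emph{Step 1: private neurons meet no other input.} By \eqref{eq:contract},
\begin{equation}\label{eq:budget}
\frac\eta{\sqrt m}\sum_{k\le t}\norm{e(k)}_\infty\le\frac{(1-8\zeta)Q}{(1-5\zeta)q\sqrt m}\le(1-\zeta)\tau B .
\end{equation}
Let $r$ be private to $i$. Suppose that it is inactive on all other inputs before a time $t'\le t+1$. For $j\ne i$, \eqref{eq:z}, \eqref{eq:budget} and \eqref{eq:sep} give
\[
z_{rj}(t')<-(1-\zeta)B(1-G_{ij})+(1+G_{ij})(1-\zeta)\tau B\le0 .
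\]
By induction on $t'$, it is inactive on all other inputs up to and including time $t+1$.

\emph{Step 2: the core $\mathcal C_{i,s_i}$ stays active.} Let $v(k)=(s_ie_i(k))_+$. Then $v(0)=0$, and for $k<t$, \eqref{eq:rec} gives
\[
v(k+1)\le(1-\eta q/2)v(k)+\eta\nu q\norm{e(k)}_\infty .
\]
Therefore $\sum_{k\le t}v(k)\le2\nu\sum_{k\le t}\norm{e(k)}_\infty$. Let $r\in\mathcal C_{i,s_i}$. By Step 1 and \eqref{eq:z}, step $k$ lowers $z_{ri}$ by at most $2\eta v(k)/\sqrt m$. By \eqref{eq:budget}, these decreases add up to at most $4\nu\tau B=\zeta/B$. So $r$ is active on $x_i$ up to and including time $t+1$.

\emph{Step 3: the update at time $t$.} By Step 1, only exceptional neurons and neurons private to $i$ can change $f_i$. An active private neuron changes $z_{ri}$ by $-2\eta a_re_i(t)/\sqrt m$. It therefore changes $f_i$ by $-2\eta\vartheta_re_i(t)/m$ for some $\vartheta_r\in[0,1]$, and we may take $\vartheta_r=1$ if it remains active. An inactive private neuron does not move. Let $h_i(t)=\frac2m\sum_r\vartheta_r$, where the sum is over the active neurons private to $i$. Step 2 and Lemma~\ref{lem:init}(b) give the bounds on $h_i(t)$.

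By \eqref{eq:z}, an exceptional neuron changes $f_i$ by at most $2\eta\norm{e(t)}_1/m$ in absolute value. Let $\xi_i(t)$ be the sum of these changes. Lemma~\ref{lem:init}(a) gives the bound on $\xi_i(t)$, which completes the induction.

Since $5\zeta\le\frac18$ and $\eta q\le\frac13$, \eqref{eq:contract} yields
\[
L(t)\le(1-\tfrac78\eta q)^{2t}L(0)\le(1-\eta q)^tL(0),
\]
and $q\ge\lambda/2$ by \eqref{eq:basic}. Finally, every neuron in $\Son(i,t)$ is exceptional or private to $i$, so $|\Son(i,t)|\le2mq$.
\end{proof}

\section{Failure beyond the Critical Bias}\label{app:fail}
In this appendix, ``with high probability'' means with probability tending to one as $B\to\infty$. Implied constants may depend on the data, $\eps$ and $K$. Every event we use depends only on the initialization, so the conclusions hold for all the stated learning rates at once.

In both theorems $m=O(e^{B^2})$, so $q\sqrt m=O(1/B)$. Since $mq\to\infty$, the Chernoff bound shows that with high probability at most $2nmq$ neurons are live. Also $\E f_i(0)^2\le2q/B^2$, so $f(0)\to0$ in probability.

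\subsection{The early phase}
\begin{lemma}\label{lem:early}
Suppose that $0<y_{\min}\le y_i\le1$ for all $i$, and let $0<s_0\le y_{\min}/(18n^2)$. Assume that at most $2nmq$ neurons are live and that $\norm{f(0)}_\infty\le s_0$. For $\eta>0$ put
\[
t_0=\Big\lceil\frac{s_0}{\eta q}\Big\rceil,\qquad D=\frac{s_0y_{\min}}{q\sqrt m},\qquad g_{\min}=\min_{i,j}(1+G_{ij}).
\]
Then:
\begin{enumerate}
\item[(a)] $\norm{f(t_0)}_\infty\le9n^2(s_0+\eta q)$;
\item[(b)] a neuron with $a_r=-1$ and $\max_iz_{ri}(0)<D$ is inactive on all inputs from time $t_0$ on;
\item[(c)] a live neuron with $a_r=1$ has $z_{ri}(t_0)\ge z_{ri}(0)+g_{\min}D/2$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
While $\norm{e(t)}_\infty\le2$, \eqref{eq:z} shows that one step changes each prediction by at most $2nmq\cdot2\eta\norm{e(t)}_1/m\le8n^2\eta q$. For $t<t_0$ we have $\eta qt<s_0$. So by induction $\norm{f(t)}_\infty\le9n^2s_0\le y_{\min}/2$ for $t<t_0$, and one more step gives (a).

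In particular, $e_j(t)\le-y_{\min}/2$ for all $j$ and all $t<t_0$. Recall that $1+G_{ij}\ge0$. If $a_r=-1$, then during these steps no preactivation increases, and each nonnegative one falls by at least $\eta y_{\min}/\sqrt m$ per step. Since $t_0\eta y_{\min}/\sqrt m\ge D$, this proves (b). If $a_r=1$, then no preactivation decreases, so a live neuron remains active on some input. Each of its preactivations then rises by at least $g_{\min}\eta y_{\min}/(2\sqrt m)$ per step, which proves (c).
\end{proof}

\subsection{Optimality of the constant}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A neuron that is initially active on both inputs has $w^\top(x_1+x_2)\ge2B$. Since $\norm{x_1+x_2}<2$, this has probability $o(q)$. So $\lambda\ge q$ for large $B$. With high probability, $\norm{e(0)}\le\sqrt2$ and Lemma~\ref{lem:early} applies with $y_{\min}=\eps/8$ and $s_0=y_{\min}/72$. Note that $D=\Omega(B)$.

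Suppose that the stated rate holds for some $\eta$. Using $\sum_{t\ge0}(1-x)^{t/2}\le2/x$ for $x\in(0,1]$, we obtain
\[
\eta\sum_{t\ge0}\norm{e(t)}_1\le V/q,\qquad V:=4K^{3/2}.
\]
Since $1-G_{12}=2\sin^2(\alpha/2)\le2\tau$, it follows from \eqref{eq:z} that for all $r$, $i$ and $t$,
\begin{equation}\label{eq:moves}
|z_{ri}(t)-z_{ri}(0)|\le\frac{2V}{q\sqrt m},\qquad z_{r1}(t)-z_{r2}(t)\le z_{r1}(0)-z_{r2}(0)+\frac{2\tau V}{q\sqrt m}.
\end{equation}
We now bound $f_1(t)-f_2(t)$ for $t\ge t_0$.

\emph{Neurons with $a_r=-1$.} Let $z_r^*=\max_iz_{ri}(0)$. By Lemma~\ref{lem:early}(b) and \eqref{eq:moves}, these neurons contribute at most
\[
X_-:=\frac1{\sqrt m}\sum_r\I(z_r^*\ge D)\Big(z_r^*+\frac{2V}{q\sqrt m}\Big).
\]
By Lemma~\ref{lem:gauss},
\[
\E X_-\le2q\sqrt m\,e^{-BD}\Big(D+\frac1B+\frac{2V}{q\sqrt m}\Big)=O(e^{-BD})\to0 .
\]

\emph{Neurons with $a_r=1$.} We use $\sigma(z_1)-\sigma(z_2)\le(z_1-z_2)_+$. At most $4mq$ neurons are live, and a live neuron with $z_{r1}(0)>z_{r2}(0)$ has $z_{r1}(0)\ge0$. By \eqref{eq:moves}, these neurons contribute at most $X_++8\tau V$, where
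\[
X_+:=\frac1{\sqrt m}\sum_r\I(a_r=1,\ z_{r1}(0)\ge0)\,\big(z_{r1}(0)-z_{r2}(0)\big)_+ .
\]
Write $z_{r1}(0)-z_{r2}(0)=(1-G_{12})g-g'\sin\alpha$, where $g=w_r(0)^\top x_1$ and $g'$ are independent standard Gaussians. Since $\E[g\,\I(g\ge B)]=\varphi(B)$,
\[
\E X_+\le\frac{\sqrt m}2\big(2\tau\varphi(B)+q\big)\le\sqrt{1-\eps}+o(1).
\]
Moreover, $\operatorname{Var}X_+\le\E[(|g|+|g'|)^2\,\I(g\ge B)]\to0$.

The choice of $\tau$ gives $8\tau V\le\eps/8$, and $\sqrt{1-\eps}\le1-\eps/2$. So with high probability $X_-+X_++8\tau V\le1-\eps/4$. On this event $f_1(t)-f_2(t)\le1-\eps/4$ for all $t\ge t_0$. But $L(t)\to0$ forces $f_1(t)-f_2(t)\to1-\eps/8$, a contradiction.
\end{proof}

\subsection{Collapse}
\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We first show that the positivity of $u$ survives discretization and small perturbations. The vector $u'(0)=\widetilde Gy$ has positive entries. By compactness there is $c_0>0$ such that $u_i(s)\ge c_0\min\{s,1\}$ for all $i$ and $s$.

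Let $0<\eta'\le1/(2n)$, and for an integer $k\ge0$ put $U_k=I-(I-\eta'\widetilde G)^k$ and $s=\eta'k$. Every eigenvalue $\mu$ of $\widetilde G$ lies in $[0,2n]$ and satisfies
\[
0\le e^{-s\mu}-(1-\eta'\mu)^k\le\tfrac12k(\eta'\mu)^2e^{-(k-1)\eta'\mu}\le8n^2\eta'\min\{s,1\}.
\]
Also $\norm{U_k}\le2n\min\{s,1\}$. Consequently, for $v\in\R^n$,
\begin{equation}\label{eq:pos}
8n^2\eta'\norm y+2n\norm v\le c_0\quad\Longrightarrow\quad U_k(y-v)\text{ has nonnegative entries for all }k .
\end{equation}

Choose first $s_0\le y_{\min}/(18n^2)$ and then $c\le1/(4n^2)$ so small that the following two conditions hold:
\begin{itemize}
\item the hypothesis of \eqref{eq:pos} is satisfied whenever $\eta'\le2nc$ and $\norm v_\infty\le9n^2(s_0+c)$;
\item $g_{\min}s_0y_{\min}>6\sqrt c$. This is possible because no two inputs are antipodal, so $g_{\min}>0$.
\end{itemize}
Since $q\sqrt m\le\sqrt c/B$, the second condition gives $D\ge g_{\min}D/2>3B$.

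With probability at least $1-2nme^{-2B^2}\to1$, we have $|z_{ri}(0)|\le3B$ for all $r$ and $i$. With high probability Lemma~\ref{lem:early} applies, and the number $N$ of live neurons with $a_r=1$ satisfies $1\le N\le2nmq$. By that lemma, at time $t_0$ these $N$ neurons are active on all inputs, and every other neuron is inactive on all inputs. In particular, $f(t_0)$ lies in the range of $\widetilde G$.

Put $\eta'=\eta N/m\le2nc$. As long as this activation pattern persists, \eqref{eq:z} gives $f(t+1)-f(t)=-\eta'\widetilde Ge(t)$, and the $N$ neurons receive identical updates. So if it persists up to time $t_0+k-1$, then for each of them
\[
f(t_0+k)-f(t_0)=U_k(y-f(t_0)),\qquad z_{ri}(t_0+k)-z_{ri}(t_0)=\frac{\sqrt m}N\big[U_k(y-f(t_0))\big]_i .
\]
The last quantity is nonnegative by \eqref{eq:pos} and Lemma~\ref{lem:early}(a). By induction the pattern persists forever. Since $U_k\to P$, we conclude that $f(t)\to f(t_0)+P(y-f(t_0))=Py$.
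\end{proof}

\section{Convergence for Every Bias}\label{app:all}
In this appendix we put
\[
s=\lambda_0/6,\qquad k=\lceil\log_2n\rceil,\qquad\gamma=10^{-5},\qquad\rho_0=\gamma\lambda_0/k^2 .
\]
Let $z_i=w^\top x_i-B$ with $w\sim\mathcal N(0,I)$. By \eqref{eq:basic}, the density of $z_i$ on $[-s,s]$ is at most $\varphi(B)e^{Bs}\le p/2$.

\subsection{Decorrelating the flips}
\begin{lemma}\label{lem:sep}
For $i\ne j$ we have $\norm{x_i-x_j}\ge\lambda_0$.
\end{lemma}
\begin{proof}
Let $\omega\le\frac\pi2\norm{x_i-x_j}$ be the angle between the two inputs, and let $q_{ij}=\PP[z_i\ge0,z_j\ge0]\le p/2$. Lemma~\ref{lem:gauss} gives $q-q_{ij}\le p\omega/(2\pi)$. Also $1-G_{ij}\le\norm{x_i-x_j}$. Hence
\[
\lambda\le H^\infty_{ii}-H^\infty_{ij}=2(q-q_{ij})+(1-G_{ij})q_{ij}\le p\norm{x_i-x_j}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:split}
For $0<\rho\le s$ there is a function $\psi_\rho:\R\to\R$ such that
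\[
|\I(|x|\le\rho)-\psi_\rho(x)|\le\frac{k^2\rho}s\,\I(|x|\le s)\qquad(x\in\R),
\]
and the matrix with entries $\E[\psi_\rho(z_i)\psi_\rho(z_j)]$ has norm at most $3p\rho$.
\end{lemma}
\begin{proof}
Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials of $L^2[-s,s]$. They satisfy $P_l^2\le(2l+1)/(2s)$ on $[-s,s]$. Set $\psi_\rho=0$ outside $[-s,s]$, and inside set
\[
\psi_\rho(x)=\I(|x|\le\rho)-\sum_{l<k}P_l(x)\int_{-\rho}^\rho P_l .
\]
The sum is at most $2\rho\sum_{l<k}(2l+1)/(2s)=k^2\rho/s$ in absolute value. By construction $\psi_\rho$ is orthogonal to all polynomials of degree less than $k$, and $\int\psi_\rho^2\le2\rho$. So $(\int|\psi_\rho|)^2\le4s\rho$, and every entry of the matrix is at most $p\rho$ in absolute value.

Fix $i$. By Lemma~\ref{lem:sep}, at most one index $j$ has $\norm{x_i+x_j}<\lambda_0/2$. For any other $j\ne i$, the law of $z_i$ given $z_j$ is Gaussian with standard deviation
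\[
\varsigma=\tfrac12\norm{x_i-x_j}\norm{x_i+x_j}\ge\frac{\lambda_0}{2\sqrt2}\ge2s,
\]
because one of the two norms is at least $\sqrt2$. Fourier inversion gives $|\varphi^{(k)}|\le k!$. So on $[-s,s]$ the conditional density differs from its Taylor polynomial of degree $k-1$ at zero by at most $s^k\varsigma^{-k-1}\le2^{-k-1}/s$. Hence $|\E[\psi_\rho(z_i)\mid z_j]|\le2^{-k-1}s^{-1}\int|\psi_\rho|$, and
\[
|\E[\psi_\rho(z_i)\psi_\rho(z_j)]|\le\frac p2\cdot\frac{2^{-k-1}}s\cdot4s\rho\le\frac{p\rho}n .
\]
Every absolute row sum of this symmetric matrix is therefore at most $3p\rho$.
\end{proof}

\subsection{Stability of the Jacobian}
Call neuron $r$ \emph{light} if $|\{i:z_{ri}(0)\ge-s\}|\le M$, and \emph{heavy} otherwise. Define the convex set
\[
\mathcal K=\Big\{\theta:\ \norm{\theta-\theta(0)}\le\rho_0\sqrt{\lambda m/M},\quad\norm{\theta_r-\theta_r(0)}\le\rho_0/2\text{ for all light }r\Big\}.
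\]
On $\mathcal K$, a light neuron can be active on $x_i$ only if $z_{ri}(0)\ge-s$. So it is active on at most $M$ inputs.

\begin{lemma}\label{lem:stable}
Under the width condition of Theorem~\ref{thm:all}, with probability at least $1-\delta/2$ the following hold for all $\theta\in\mathcal K$:
\begin{enumerate}
\item[(a)] $\norm{Z(\theta)-Z(\theta(0))}\le\sqrt\lambda/20$;
\item[(b)] $0.9\sqrt\lambda\,\norm v\le\norm{Z(\theta)v}\le1.1\sqrt\Lambda\,\norm v$ for all $v\in\R^n$;
\item[(c)] at most $2mp$ neurons are active on each input.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J=\lceil\log_4(n/\lambda)\rceil$. For $0\le j\le J$ let $\rho_j=2^{-j}\rho_0$ and $\Psi_{rj}=(\psi_{\rho_j}(z_{ri}(0)))_{i\in[n]}$. The matrices $Y_r=\sum_j\Psi_{rj}\Psi_{rj}^\top$ are independent. By Lemma~\ref{lem:split}, $\norm{Y_r}\le4n(J+1)$ and $\E Y_r\preceq6p\rho_0I\preceq6\gamma\lambda I$. The matrix $H=Z(\theta(0))^\top Z(\theta(0))$ is a sum of $m$ independent positive semidefinite matrices of norm at most $2n/m$. Also $\PP[z_i\ge-s]\le7p/12$.

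Since $J+1=O(\log(2n)/\lambda)$, the width condition makes $m$ a large multiple of $(n/\lambda)(J+1)\log(2n/\delta)$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/2$,
\begin{gather*}
\sum_rY_r\preceq12\gamma\lambda mI,\qquad0.95\lambda I\preceq H\preceq1.05\Lambda I,\\
|\{r\text{ heavy}\}|\le2\gamma\lambda m/n,\qquad\max_i|\{r:z_{ri}(0)\ge-s\}|\le\tfrac76mp .
\end{gather*}
The last two bounds give (c). Part (b) follows from (a) and the bounds on $H$.

To prove (a), fix $\theta\in\mathcal K$ and a unit vector $v$, and let $|v|$ be the vector of absolute values of its entries. Let $F_r$ be the set of inputs on which neuron $r$ has different states at $\theta$ and $\theta(0)$. Then
\[
\norm{(Z(\theta)-Z(\theta(0)))v}^2\le\frac2m\sum_r\Big(\sum_{i\in F_r}|v_i|\Big)^2 .
\]
The heavy neurons contribute at most $4\gamma\lambda$.

For light $r$, let $j(r)$ be the largest $j\le J$ with $\rho_j\ge2\norm{\theta_r-\theta_r(0)}$. Then $\rho_{j(r)}^2\le16\norm{\theta_r-\theta_r(0)}^2+\rho_J^2$, so
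\[
\frac1m\sum_{r\text{ light}}\rho_{j(r)}^2\le17\rho_0^2\lambda/M .
\]
Every $i\in F_r$ has $|z_{ri}(0)|\le\rho_{j(r)}$, and at most $M$ indices $i$ have $|z_{ri}(0)|\le s$. So Lemma~\ref{lem:split} gives
\[
\sum_{i\in F_r}|v_i|\le\ip{|v|,\Psi_{r,j(r)}}+\sqrt M\,k^2\rho_{j(r)}/s .
\]
The light neurons therefore contribute at most
\[
\frac4m\sum_r|v|^\top Y_r|v|+\frac{68k^4\rho_0^2}{s^2}\lambda\le48\gamma\lambda+2448\gamma^2\lambda .
\]
The total is at most $53\gamma\lambda\le\lambda/400$.
\end{proof}

\subsection{Putting the pieces together}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
We first bound the initial error. The variable $a_r\sigma(z_{ri}(0))$ is symmetric and bounded in absolute value by $|w_r(0)^\top x_i|$. So $\E e^{\beta f_i(0)}\le e^{\beta^2/2}$ for all real $\beta$, which implies $\E e^{f_i(0)^2/4}\le\sqrt2$. By Jensen's inequality, $\E e^{\norm{f(0)}^2/(4n)}\le\sqrt2$. Hence $\norm{f(0)}^2\le4n\log(3/\delta)$ with probability at least $1-\delta/2$. On this event the width condition gives
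\begin{equation}\label{eq:radius}
\frac{15\sqrt M\,\norm{e(0)}}{\lambda\sqrt m}\le\rho_0 .
\end{equation}
We also assume the event of Lemma~\ref{lem:stable}.

\emph{One step.} Let $g(t)=Z(\theta(t))e(t)$, and suppose that $\theta(t),\theta(t+1)\in\mathcal K$. Let $\bar Z$ be the average of $Z$ over the segment joining them. Then $e(t+1)=e(t)-\eta\bar Z^\top g(t)$ exactly. By convexity of $\mathcal K$ and Lemma~\ref{lem:stable},
\[
\norm{\bar Z}\le1.1\sqrt\Lambda,\qquad\norm{\bar Ze(t)-g(t)}\le0.1\sqrt\lambda\,\norm{e(t)}\le\norm{g(t)}/9 .
\]
Since $\eta\Lambda\le1$, it follows that
\begin{equation}\label{eq:descent}
\norm{e(t+1)}^2\le\norm{e(t)}^2-\big(\tfrac{16}9-1.21\big)\eta\norm{g(t)}^2\le\norm{e(t)}^2-\tfrac\eta2\norm{g(t)}^2 .
\end{equation}
Combining this with $\norm{g(t)}\ge0.9\sqrt\lambda\norm{e(t)}$ gives
\begin{equation}\label{eq:two}
\norm{e(t+1)}^2\le(1-0.4\eta\lambda)\norm{e(t)}^2,\qquad\eta\norm{g(t)}\le\frac{4.5}{\sqrt\lambda}\big(\norm{e(t)}-\norm{e(t+1)}\big).
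\end{equation}

\emph{The iterates stay in $\mathcal K$.} Suppose that $\theta(0),\dots,\theta(t)\in\mathcal K$, so that \eqref{eq:two} holds at all times before $t$. The next step has length $\eta\norm{g(t)}\le1.1\norm{e(0)}/\sqrt\lambda$. Telescoping and using \eqref{eq:radius},
\[
\norm{\theta(t+1)-\theta(0)}\le6\norm{e(0)}/\sqrt\lambda\le\rho_0\sqrt{\lambda m/M}.
\]
Up to time $t$ a light neuron is active on at most $M$ inputs, so
\[
\norm{\theta_r(t+1)-\theta_r(0)}\le\eta\sqrt{\frac{2M}m}\sum_{t'\le t}(1-\eta\lambda/5)^{t'}\norm{e(0)}\le\frac{5\sqrt{2M}\,\norm{e(0)}}{\lambda\sqrt m}\le\frac{\rho_0}2 .
\]
Thus $\theta(t+1)\in\mathcal K$. The theorem now follows from \eqref{eq:two} and Lemma~\ref{lem:stable}(c).
\end{proof}

\section{Probability}\label{app:prob}
\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $z\sim\mathcal N(-B,1)$. For $B\ge0$ we have $q\le p/2$. For $B>0$ and $x\ge0$,
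\[
\frac{B\varphi(B)}{1+B^2}\le q\le\frac{\varphi(B)}B,\qquad\PP[z\ge x]\le qe^{-Bx},\qquad\E(z-x)_+\le\frac{qe^{-Bx}}B,\qquad\E z_+^2\le\frac{2q}{B^2}.
\]
If $g,g'$ are jointly Gaussian, each standard, with correlation $\cos\omega$ for some $\omega\in[0,\pi]$, then for $B\ge0$,
\[
q-\PP[g\ge B,\ g'\ge B]=\frac1{2\pi}\int_0^\omega e^{-B^2/(1+\cos u)}\,du .
\]
\end{lemma}
The bounds on $q$ are the classical tail and Mills ratio inequalities. The next three follow by integrating $\varphi(u+x)\le e^{-Bx}\varphi(u)$, which holds for $u\ge B$. The last formula is Plackett's identity \cite{pla}.

\begin{lemma}[Matrix Chernoff bound, {\cite[Chapter 5]{tropp}}]\label{lem:chernoff}
Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. Suppose that $\mu_-I\preceq\E X\preceq\mu_+I$ with $\mu_-\ge0$. Then for $\beta\in(0,1]$,
\[
\PP[\lambda_{\min}(X)\le(1-\beta)\mu_-]\le ne^{-\beta^2\mu_-/(2R)},\qquad\PP[\lambda_{\max}(X)\ge(1+\beta)\mu_+]\le ne^{-\beta^2\mu_+/(3R)} .
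\]
The one-dimensional case is the scalar Chernoff bound.
\end{lemma}

\end{document}
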